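# DISCRETIZATION SELECTS THE MODE WEIGHTS OF ADJOINT SAMPLING ON A SEPARATED GAUSSIAN MIXTURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent analysis argues that exact Adjoint Sampling (AS) takes exponentially many iterations to discover a missing mode or to correct mode weights. We show that time discretization can turn this delay into permanent failure. We keep the regression exact and the sample size infinite, and replace only the rollout by $N$ uniform steps. The target is a mixture of two Gaussians at $\pm\nu$ with the same variance as the reference law. We allow replay of any fixed length and use no velocity damping. Let $\nu\to\infty$ with $N\ge\nu^3$ and $\log N=o(\nu^2)$, and start from the correct components with unequal weights. We prove that AS with Euler–Maruyama rollouts follows an explicit differential equation for the weights, in total variation and uniformly over all iterations. The target weights do not appear in this equation. A missing mode never acquires appreciable mass. The initially lighter mode is lost within $O(N/\nu^2)$ iterations, even when AS starts at the target itself. In a one-parameter family of splitting schemes, the drift reverses once more than one third of each noise increment precedes the control evaluation. Two represented modes then receive equal weights, whatever the target prescribes. Thus polynomially many steps make one rollout accurate, but no subexponential refinement of the grid makes the iteration correct.

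## 1 INTRODUCTION

Sampling from an unnormalized density is hardest when its mass is divided among distant modes. A sampler must then find every mode and give each its correct probability. Diffusion samplers approach this task by learning a control that steers a reference process to the target (Zhang & Chen, 2022; Vargas et al., 2023).

Adjoint Sampling (AS; Havens et al., 2025) builds on Adjoint Matching (Domingo-Enrich et al., 2025) and alternates two operations. It simulates the current control to collect terminal samples, and it regresses a new control on target gradients at those samples. The original algorithm performs the simulation by the Euler–Maruyama method.

Anonymous (2026) studied the version in which both operations are exact. For two Gaussian modes with width-to-separation ratio $\varepsilon$, they showed that one update receives an exponentially weak signal about a missing mode or an incorrect weight. From this they estimated a discovery time of order $\exp(1/(2\varepsilon^2))$, up to a polynomial factor, noting that the estimate is not a theorem about repeated iterations. In their picture the weights are nearly frozen. **That analysis leaves open what determines the weights once the rollout is discretized, and whether further training ever recovers the target.** AS restarts every path from the origin, so all of the probability is allocated afresh in each iteration. A small bias in this allocation can accumulate.

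**Contributions.** We answer both questions for their two-mode target when the component and reference variances agree, so that $\varepsilon=1/\nu$. Their Gaussian mean multiplier vanishes in this case, which separates our mechanism from their instability. The results concern undamped AS with fixed-length replay, initialized with the correct components, on uniform grids with $N\ge\nu^3$ and $\log N=o(\nu^2)$.

- **An explicit law for the weights at every iteration.** We reduce the density-level iteration to a scalar differential equation that does not involve the target weights. Unless it starts at an unstable or neutral equilibrium, the error vanishes uniformly over an infinite number of iterations.
- **Permanent failure up to exponentially fine grids.** With Euler–Maruyama, a missing mode stays missing and the initially lighter mode is removed. For each fixed tolerance, this holds throughout $\nu^3\le N\le e^{c\nu^2}$ for some $c>0$.
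- **A threshold in the choice of integrator.** Suppose that a fraction $\alpha$ of each noise increment is added before the control is evaluated. The weights collapse for $\alpha<1/3$ and equalize for $\alpha>1/3$.

**Related work.** Three lines of work are closest to ours. First, local scores carry little information about the proportions of isolated components (Wenliang & Kanagawa, 2021). Anonymous (2026) quantified this for one AS update, and McBride et al. (2026) studied multimodal limitations of gradient flows and forward-only diffusions. We take the test problems from Anonymous (2026), but our proofs do not use their estimates. Blessing et al. (2026) proposed velocity damping for fixed-point samplers, which we do not analyze. Second, generative models degrade when retrained on their own output (Shumailov et al., 2024). Khelifa et al. (2026) showed that truncating the reverse diffusion causes such drift even without estimation error, and Goyal & Yadav (2026) examined sampler distortion in self-training. AS differs because it regresses on the true target gradient in every iteration. In our setting this feedback repairs the shape of each mode but does not anchor the weights. Third, the sensitivity of Markov chains to small numerical perturbations is classical (Roberts et al., 1998), although AS acts nonlinearly on laws. Our weak-error calculation follows the method of Talay & Tubaro (1990), applied to the solvable diffusion of Beneš (1981). The main additional ingredient is a contraction estimate for the mass between the modes.

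## 2 BACKGROUND: ADJOINT SAMPLING WITH DISCRETE ROLLOUTS

The controlled process is $dX_t=u(X_t,t)\,dt+dW_t$ on $[0,1]$, with $X_0=0$. Define

$$\pi_w:=w\,\mathcal N(-\nu,1)+(1-w)\,\mathcal N(\nu,1),\qquad \beta(w):=\tfrac12\log\tfrac{1-w}{w}.$$

The target is $\pi_\varpi$ with $\varpi\in(0,1)$. Its score minus that of the reference law $\mathcal N(0,1)$ equals $\nu\chi(y)$, where $\chi(y):=\tanh(\nu y+\beta(\varpi))$.

Given a current terminal law $p$, AS joins the origin to $y\sim p$ by a Brownian bridge. Conditional on the bridge passing through $(x,t)$, the endpoint has expectations

$$\langle f\rangle:=\frac1Z\int f\ell\,dp,\qquad Z:=\int\ell\,dp,\qquad \ell(y):=e^{\theta y-\tau y^2/2},\qquad \theta:=\frac{x}{1-t},\quad \tau:=\frac{t}{1-t}.$$

The exact regression returns

$$u_p(x,t)=\nu R(x,t),\qquad R:=\langle\chi\rangle. \tag{1}$$

To roll out a control $u$, fix $\alpha\in[0,1)$ and put $h:=1/N$ and $t_n:=(n+\alpha)h$. The intermediate and terminal states are

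$$X_n=W_{t_n}+h\sum_{i<n}u(X_i,t_i)\quad(0\le n<N),\qquad Y=W_1+h\sum_{i<N}u(X_i,t_i). \tag{2}$$

Each step thus adds noise of variance $\alpha h$, applies the drift, and adds the remaining noise. Euler–Maruyama is the case $\alpha=0$, and $\alpha=1/2$ splits the noise symmetrically.

Let $\mathcal Ap$ be the law of $Y$ when $u=u_p$. With a replay buffer holding the last $L\ge1$ terminal laws, AS is the iteration

$$p_{k+1}=\mathcal A\bar p_k,\qquad \bar p_k:=\frac1L\sum_{i<L}p_{k-i},\qquad p_k=\pi_{w_0}\ \text{ for }k\le0. \tag{3}$$

The case $L=1$ has no replay. The iterates are not projected onto any parametric family.

## 3 THEORETICAL ANALYSIS

We state the results here and prove them in the appendices. The parameters $\varpi,w_0,\alpha,L$ are fixed, and limits are taken in the regime

$$\nu\to\infty,\qquad N\ge\nu^3,\qquad \log N=o(\nu^2). \tag{4}$$

A path chooses its mode on the time scale $\nu^{-2}$, so the relevant step size is $\delta:=\nu^2/N$. We write $\|\cdot\|$ for total variation distance.

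Call a drift *monotone* if it is smooth and nondecreasing in $x$ and bounded in absolute value by $\nu$. Call a law *admissible* if it is a finite mixture of terminal laws of Eq. 2 with monotone drifts. Each $\pi_w$ is admissible, using the constant drifts $\pm\nu$. Since $\chi$ is increasing,

$$\partial_xu_p=\frac{\nu}{1-t}\big(\langle\chi y\rangle-\langle\chi\rangle\langle y\rangle\big)\ge0. \tag{5}$$

Hence every $p_k$ and $\bar p_k$ is admissible.

Set $T:=(\nu^{-2}\log N)^{1/20}$, which tends to zero, and let $I_\pm:=\{y:|y\mp\nu|\le3\nu T\}$. The left weight, the imbalance and the mass outside the modes are

$$w(p):=p(y<0),\qquad m(p):=1-2w(p),\qquad J(p):=1-p(I_+\cup I_-).$$

We first ask **whether the iteration preserves the shape of the modes**. In both propositions below, $p$ may depend arbitrarily on $\nu$.

**Proposition 3.1** (Return to the mixture family)**.** *For admissible $p$, we have $J(\mathcal Ap)=o(1)$. If also $J(p)=o(1)$, then $\|\mathcal Ap-\pi_{w(p)}\|=o(1)$.*

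The weights move by order $\delta$ per iteration, and $\delta$ can be almost exponentially small. To determine **the direction in which they move**, we therefore need a much finer estimate. Define

$$\mathcal E(p):=\delta+\|p-\pi_{w(p)}\|+\sqrt{J(p)}.$$

**Proposition 3.2** (One-step law for the weights)**.** *Fix $\zeta>0$. Let $p$ be admissible, with $w(p)\in[\zeta,1-\zeta]$ and $E:=\mathcal E(p)=o(1)$. Write $m=m(p)$. Then, for a constant $C$ independent of $\nu$ and $N$,*

$$J(\mathcal Ap)=o(E^2), \tag{6a}$$

$$\|\mathcal Ap-\pi_{w(p)}\|\le C\delta+o(E), \tag{6b}$$

$$m(\mathcal Ap)=m+\big(\tfrac13-\alpha\big)\,\delta\,m(1-m^2)+o(E). \tag{6c}$$

*In particular, $\mathcal E(\mathcal Ap)\le C\delta+o(E)$.*

Taking $p=\pi_\varpi$ shows that one rollout of the optimal control has error $O(\nu^2/N)$.

The difficult estimate is Eq. 6a. Mass between the modes enters the next regression and could reproduce itself. A martingale bounds the fraction of paths that this mass can influence. An expansion argument then shows that almost all of those paths still end in a mode.

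**Theorem 3.3** (The integrator determines the weights)**.** *Let $m(r)$ solve*

$$m'=\kappa\,m(1-m^2),\qquad m(0)=m_0:=1-2w_0,\qquad \kappa:=\frac{2}{L+1}\Big(\frac13-\alpha\Big), \tag{7}$$

*so that $m(r)=m_0\big(m_0^2+(1-m_0^2)e^{-2\kappa r}\big)^{-1/2}$. Assume either that $\alpha<1/3$ and $w_0\in[0,1]\setminus\{1/2\}$, or that $\alpha>1/3$ and $w_0\in(0,1)$. Then, under Eq. 4 and for every target weight $\varpi\in(0,1)$,*

$$\sup_{k\ge0}\big\|p_k-\pi_{(1-m(k\delta))/2}\big\|\longrightarrow0 .$$

**Corollary 3.4** (Failure up to exponentially many steps)**.** *Fix $\varpi,w_0,\alpha,L$ as in Thm. 3.3 and a tolerance $\zeta>0$. There are $c,C,\nu_0>0$ such that the following hold whenever $\nu\ge\nu_0$ and $\nu^3\le N\le e^{c\nu^2}$.*

*(a) If $\alpha<1/3$ and $w_0=0$, then $\|p_k-\mathcal N(\nu,1)\|\le\zeta$ for every $k\ge0$.*

*(b) If $\alpha<1/3$ and $w_0<1/2$, then $\|p_k-\mathcal N(\nu,1)\|\le\zeta$ for every $k\ge CN/\nu^2$. The mirror statement holds for $w_0>1/2$.*

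*(c) If $\alpha>1/3$, then $\|p_k-\pi_{1/2}\|\le\zeta$ for every $k\ge CN/\nu^2$.*

Part (a) replaces an exponential discovery time by an infinite one. Part (b) applies when $p_0$ is an unbalanced target, and also when the discarded mode carries almost all of the target's mass.

The theorem and corollary hold unchanged in dimension $d$ for the target $\pi_\varpi\otimes\mathcal N(0,I_{d-1})$ and the corresponding product initialization. The other coordinates receive zero control and remain independent standard Gaussians.

## 4 NUMERICAL CONSEQUENCES

We evaluate the solution of Eq. 7 for $L=1$ and the weight $\varpi=10/11$ used by Anonymous (2026). The entries are values of the limiting formula, not simulations.

| Integrator | Initial left weight | Left weight reached | Iterations |
|---|---|---|---|
| Euler–Maruyama | $0$ | any fixed positive level | never |
| Euler–Maruyama | $0.475$ | $0.05$ | $11.2\,N/\nu^2$ |
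| Euler–Maruyama | $10/11$ (the target) | $0.99$ | $3.7\,N/\nu^2$ |
| $\alpha=1/2$ | $10/11$ (the target) | $0.55$ | $15.9\,N/\nu^2$ |

The second row resembles an observation in Appendix E.4 of Anonymous (2026). Their 128-dimensional experiment has $\sigma_{\max}^2\approx0.052$ and component variance $0.05$, close to our matched setting. They report that training favors the mode with an initial excess of about 5%, although the target favors the other mode. Nearly frozen weights do not account for such a preference, whereas Eq. 7 has the observed sign. The agreement is only suggestive, since that experiment uses a neural network, a geometric noise schedule and moderate separation.

## 5 DISCUSSION

For these targets, the exponentially long plateau predicted for exact AS does not survive subexponential grids. The error of one rollout is $O(\delta)$, but it has a consistent sign and meets no comparable restoring force. Refining the grid or lengthening the buffer changes the time scale in Eq. 7 and leaves its destination unchanged.

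This also matters for evaluation. By Cor. 3.4(c), a sampler can appear to correct wrong weights on a balanced benchmark while returning the same answer for unbalanced targets. A more informative test is to initialize at an unbalanced target and keep training.

Our proofs do not cover velocity damping, nonuniform grids, unmatched variances, or the long-time behavior at $\alpha=1/3$. The constant $c$ in Cor. 3.4 is not explicit, and we do not prove that some larger exponential number of steps suffices.

## A COMMITMENT OF A PATH TO ONE MODE

Throughout the appendices, $\nu$ is large and $p$ is admissible. Unless stated otherwise, the chain in Eq. 2 uses $u_p$, and $\mathcal F_n$ is its Brownian history up to $t_n$. Constants $c,C>0$ depend only on fixed parameters. Every statement about the right mode has a mirror image for the left mode.

We have $T\ge\nu^{-1/10}$ and $\nu^2T^2/\log N\to\infty$. A quantity is *negligible* if it is $O(e^{-c\nu^2T^2})$. Such a quantity is smaller than every fixed power of $\delta$.

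A state $(x,t)$ is *early* if $t\le3T^2$ and $|x|\le2\nu T$. Admissibility gives $p(|y|>\nu+z)\le2e^{-z^2/2}$. At early states, $\ell(y)\le e^{3\nu T|y|}$ everywhere and $\ell(y)\ge e^{-C\nu^2T}$ for $|y|\le1.1\nu$. Consequently,

$$Z\ge e^{-C\nu^2T},\qquad \big\langle(1+y^2)\mathbf 1_{\{|y|>1.1\nu\}}\big\rangle\le e^{-c\nu^2}. \tag{8}$$

For two states with $t<t'$, the parameter increments satisfy

$$\Delta\tau=\frac{t'-t}{(1-t)(1-t')},\qquad \frac{\Delta\theta}{\Delta\tau}=(1-t)\frac{x'-x}{t'-t}+x. \tag{9}$$

**Lemma A.1.** *Let $(x,t)$ be early, with $\langle\mathbf 1_{[b,1.1\nu]}\rangle\ge q>0$, and let $0<b'\le\min(b,\nu/10)$. If $t<t'<1$ and $x'-x\ge0.7\nu(t'-t)$, then*

$$1-R(x',t')\le\frac{2(1-q)}{q}\,e^{-(b-b')\nu(t'-t)/20}+Ce^{-2\nu b'}.$$

*Proof.* Eq. 9 gives $\Delta\theta\ge0.65\nu\Delta\tau$. Take $y\in[b,1.1\nu]$ and $y'<b'$. Between the two states, $\log(\ell(y)/\ell(y'))$ increases by

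$$(y-y')\big(\Delta\theta-\tfrac12(y+y')\Delta\tau\big)\ge(b-b')\nu(t'-t)/20.$$

The odds of $(-\infty,b')$ against $[b,1.1\nu]$ are initially at most $(1-q)/q$, and they shrink by the corresponding exponential factor. Finally, $1-\chi\le2$ everywhere and $1-\chi\le Ce^{-2\nu b'}$ on $[b',\infty)$. ∎

**Lemma A.2.** *Fix $q>0$ and suppose that $p(I_+)\ge q$. Put $s=\nu^2t_n$. If $\nu X_n\ge0.85s$, the law of $Y$ given $\mathcal F_n$ is within $Ce^{-s/25}$ in total variation of*

$$\mathcal N\big(X_n+\nu(1-t_n+\alpha h),\,1-t_n\big).$$

*Proof.* By enlarging $C$ we may assume that $s$ is large. Apply Lemma A.1 at $(0,0)$ with $b=0.9\nu$ and $b'=0.1\nu$. It gives $1-R\le Ce^{-\nu^2t/25}$ on the cone $x\ge0.7\nu t$.

Replace the drift by $\nu$ outside this cone. The modified drift is at least $0.99\nu$ from time $t_n$ on. The modified chain agrees with the original until it leaves the cone, which requires

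$$\nu(W_t-W_{t_n})\le-0.15s-0.29\nu^2(t-t_n)\quad\text{for some }t.$$

This event has probability at most $e^{-2(0.15)(0.29)s}\le e^{-s/25}$.

Every remaining step has noise variance at least $(1-\alpha)h$. The relative entropy of the modified chain with respect to the chain with constant drift $\nu$ is therefore at most $C\sum_{i\ge n}\delta e^{-2\nu^2t_i/25}\le Ce^{-2s/25}$. Pinsker's inequality completes the proof. ∎

## B CLEARING THE REGION BETWEEN THE MODES

Define

$$K:=\log^2\nu,\qquad a:=\nu^{-3/5},\qquad \Gamma(x,t):=J(p)\,e^{a|\theta|}/Z.$$

### B.1 Consequences of a Monotone Drift

Consider Eq. 2 with any monotone drift. Let $G$ be the Brownian increment over a time interval. Condition on the rest of the noise, including the Brownian bridge inside that interval, all of which is independent of $G$. Every $W_t$ is nondecreasing in $G$, and by induction so is every $X_i$. It follows that

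$$Y-G,\ \text{ and }X_i-G\text{ for }t_i\text{ after the interval, are nondecreasing in }G. \tag{10}$$

**Lemma B.1** (Total expansion)**.** *For $t_n\le1/2$,*

$$\mathbb E\Big[\prod_{i:\,t_i\ge t_n+\nu^{-2}}\big(1+h\,\partial_xu_p(X_i,t_i)\big)\,\Big|\,\mathcal F_n\Big]\le1+\nu^2 .$$

*Proof.* Let $j$ be the first index in the product. By Eq. 10 on $[t_n,t_n+\nu^{-2}]$, the conditional density of $X_j$ is at most $\nu/\sqrt{2\pi}$. Freeze the noise increments after $t_j$, which are independent of $X_j$, and write $Y=\Psi(X_j)$. The product equals $\Psi'(X_j)$. The function $\Psi(x)-x$ is nondecreasing and varies by at most $2\nu$. Hence $\Psi'\ge1$ and $\int(\Psi'-1)\,dx\le2\nu$, which gives the claim. ∎

**Lemma B.2** (No concentration at the barrier)**.** *Uniformly over early states,*

$$\langle\mathbf 1_{[-a,a]}\rangle\le o(1)+4\Gamma e^{-K^8/2}.$$

*Proof.* By Eq. 8, it suffices to show that

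$$\int_{-a}^a\ell\,dp\le CK^4\nu^{-1/10}Z+e^{a|\theta|}\big(4J(p)e^{-K^8/2}+2e^{-\nu^3/32}\big). \tag{11}$$

This inequality is linear in $p$, so we may take $p$ to be the terminal law of one monotone drift. By symmetry assume $\theta\ge0$.

Apply Eq. 10 with $G=W_1-W_{1-1/\nu}\sim\mathcal N(0,1/\nu)$. Conditionally, $Y=\Psi(G)$, where $\Psi(g)-g$ is nondecreasing and varies by at most $2\nu(1/\nu+h)\le3$. The set $B:=\{g:|\Psi(g)|\le a\}$ thus has length at most $2a$.

Put $g_0:=K^4/\sqrt\nu$ and $b_0:=1/(K^4\sqrt\nu)$. Take $g\in B\cap[-g_0,g_0]$ and $b\in[0,b_0]$. The Gaussian density at $g+b$ is at least $e^{-2}$ times its value at $g$. Moreover, $0\le\Psi(g+b)-\Psi(g)\le4$, so $\ell(\Psi(g+b))\ge\ell(\Psi(g))/2$. Average over $b$ and integrate over $g$. Each shifted point arises from a set of $b$ of measure at most $2a$. The contribution of $|G|\le g_0$ is therefore at most $C(a/b_0)Z$, the first term of Eq. 11.

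For the rest, use $\ell\le e^{a|\theta|}$ on $[-a,a]$. Let $H$ be the event that $B$ meets $[-\nu/4,\nu/4]$, which is independent of $G$. On $H\cap\{|G|\le1\}$ we have $|Y|\le\nu/2$, so $\mathbb P(H)\le2J(p)$. Therefore

$$\mathbb P(|Y|\le a,\ |G|>g_0)\le\mathbb P(H)\,\mathbb P(|G|>g_0)+\mathbb P(|G|>\nu/4).$$

Gaussian tail bounds give the remaining terms of Eq. 11. ∎

### B.2 Escape from the Barrier

**Lemma B.3.** *If $t_n\le T^2$, $|X_n|\le\nu T$ and $\Gamma(X_n,t_n)\le\nu$, then*

$$\mathbb P(Y\notin I_+\cup I_-\mid\mathcal F_n)\le3\nu^2e^{-K}.$$

*Proof.* We work on the event that the product in Lemma B.1 is at most $e^K$ and that

$$|W_{t'}-W_t|\le K\sqrt{t'-t+\nu^{-4}}\qquad(t_n\le t\le t'\le1). \tag{12}$$

The first condition fails with probability at most $2\nu^2e^{-K}$. The second fails with probability at most $C\nu^8e^{-cK^2}$, by a union bound on a mesh of size $\nu^{-4}$ and the reflection principle. We show deterministically that $Y\in I_+\cup I_-$ on this event.

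All states up to time $t_n+T^2$ are early. At these states, Eqs. 5 and 8 give $h\partial_xu_p\le C\delta\le1$. Taking the logarithm of the product yields

$$\sum_{t_n+\nu^{-2}\le t_i\le t_n+T^2}h\,\partial_xu_p(X_i,t_i)\le2K. \tag{13}$$

*Step 1: undecided states cause expansion.* Suppose that $|R|\le0.95$, and define $y_R$ by $\chi(y_R)=R$. Then $|y_R|\le C/\nu$. The covariance in Eq. 5 equals $\langle(\chi-R)(y-y_R)\rangle$. The integrand is nonnegative, and it is at least $c|y-y_R|$ when $|y-y_R|\ge1/\nu$. Thus

$$\partial_xu_p\ge c\nu\big(\langle|y|\rangle-C/\nu\big). \tag{14}$$

Starting at $t_n+\nu^{-2}$, divide time into blocks of length $b_1:=10^3K^2\nu^{-2}$. Call a block *undecided* if $|R|\le0.9$ at one of its grid times. Put $Q_0:=\lceil K^5\nu/a\rceil$, and note that $Q_0b_1=O(K^7\nu^{-2/5})=o(T^2)$. Let $Q\le Q_0$ be maximal such that the first $Q$ blocks are undecided. In block $j\le Q$, choose a grid time $\sigma_j$ with $|R|\le0.9$, and let $A_j$ be the value of $\langle|y|\rangle$ there.

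Consider the interval of length $K^{-3}\nu^{-2}$ following $\sigma_j$, which is much longer than $h$. On it, Eqs. 9 and 12 give $\Delta\theta=o(1/\nu)$ and $\Delta\tau=o(1/\nu^2)$. Hence $\ell$ changes by a factor $1+o(1)$ on $|y|\le1.1\nu$. By Eq. 8, $R$ changes by $o(1)$, and $\langle|y|\rangle\ge A_j/2-1/\nu$ throughout. No time lies in more than two of these intervals. Summing Eq. 14 over them and using Eq. 13 gives

$$\sum_{j\le Q}A_j\le CK^4\nu+CQ/\nu\le CK^4\nu. \tag{15}$$

*Step 2: some block is decided.* Over a time of at most $2b_1$, we have $|\Delta\theta|\le CK^2/\nu$ and $\Delta\tau\le CK^2/\nu^2$. By Jensen's inequality and Eq. 8,

$$\Delta\log Z\ge\Delta\theta\langle y\rangle-\tfrac12\Delta\tau\langle y^2\rangle\ge-CK^2\nu^{-1}\big(\langle|y|\rangle+e^{-c\nu^2}\big),$$

where the brackets are taken at the earlier state. Apply this successively from $t_n,\sigma_1,\dots,\sigma_Q$, using $\langle|y|\rangle\le2\nu$ at $t_n$. By Eq. 15, $\log Z$ decreases by at most $CK^6$ up to the end of block $Q+1$. Over the same period, $a|\theta|$ increases by at most $CaQ_0K^2/\nu\le CK^7$.

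Thus $\Gamma\le e^{CK^7}$ throughout this period, and Lemma B.2 gives $\langle\mathbf 1_{[-a,a]}\rangle=o(1)$. In particular, $A_j\ge a/2$. Eq. 15 now gives $Q\le CK^4\nu/a<Q_0$, so block $Q+1$ is not undecided.

*Step 3: the decision persists.* As in Step 1, $R$ changes by $o(1)$ per step. It therefore has one sign on block $Q+1$, say $R>0.9$. Let $(x,t)$ be the first grid state of this block. Since $\chi=-1+o(1)$ on $(-\infty,-a)$, that half-line has conditional mass at most $0.05+o(1)$. Step 2 and Eq. 8 then give $\langle\mathbf 1_{[a,1.1\nu]}\rangle\ge0.9$ at $(x,t)$.

Let $(x',t')$ be a grid state after the block, and suppose that $R\ge0.75$ at all grid times in $[t,t')$. Since $t'-t\ge900K^2\nu^{-2}$, Eq. 12 bounds the noise increment by $0.05\nu(t'-t)$. Thus $x'-x\ge0.7\nu(t'-t)$. Lemma A.1 with $b=a$ and $b'=a/2$ yields

$$1-R(x',t')\le\tfrac29e^{-\nu^{2/5}(t'-t)/40}+Ce^{-\nu^{2/5}}\le\tfrac14 .$$

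By induction, this bound holds at every later grid time. For $t'\ge t_n+T^2$ it gives $1-R\le Ce^{-\nu^{1/5}/80}$. Summing the drift, we obtain $|Y-\nu|\le\nu T+C\nu T^2+2K\le3\nu T$. ∎

### B.3 Proof of Proposition 3.1

With probability $1-o(1)$, the state $X_0=W_{\alpha h}$ satisfies $|X_0|\le1/\nu$. There $Z\ge c$ and $\Gamma\le C$. Lemma B.3 with $n=0$ gives $J(\mathcal Ap)=o(1)$.

Now assume $J(p)=o(1)$. It suffices to consider subsequences along which $w(p)\to w\in[0,1]$. In the variables $z=\nu x$ and $s=\nu^2t$, we have $\ell=e^{\pm z-s/2}(1+o(1))$ on $I_\pm$, locally uniformly in $(z,s)$. The remaining mass contributes $o(1)$, by the assumption and Eq. 8. Hence

$$R\longrightarrow\partial_z\log\big((1-w)e^z+we^{-z}\big)$$

locally uniformly. The limit is Lipschitz, $|R|\le1$, and the rescaled step $\delta$ tends to zero. By Grönwall's inequality, the rescaled chain converges in law on each fixed interval $[0,S]$ to the diffusion with this drift. That diffusion is a Doob transform of Brownian motion, with law $w\mathcal N(-S,S)+(1-w)\mathcal N(S,S)$ at time $S$.

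At the first grid time with $s\ge S$, the events $\nu X_n\le-0.85s$ and $\nu X_n\ge0.85s$ therefore have probabilities $w$ and $1-w$, up to $Ce^{-cS}+o(1)$. Apply Lemma A.2 to each side whose limiting weight is positive. Since $X_n$ and $\nu t_n$ tend to zero in probability, $\limsup\|\mathcal Ap-\pi_w\|\le Ce^{-cS}$. Letting $S\to\infty$ proves the claim. ∎

## C THE ONE-STEP LAW FOR THE WEIGHTS

We prove Prop. 3.2. Write $w=w(p)$, $w_-=w$, $w_+=1-w$, and

$$\xi:=\nu x+\beta(w),\quad s:=\nu^2t,\quad \rho:=\tanh\xi,\quad M:=e^{s/2}\operatorname{sech}\xi,\quad S:=10^6\log(1/E).$$

A step of the chain is $(\xi,s)\mapsto(\xi+\delta R+\sqrt\delta\,G,\ s+\delta)$, where $G$ now denotes a standard Gaussian. Since $E\ge\delta$, we have $\delta S\to0$ and $S=o(\nu^2T^2)$. All states with $s\le2S$ and $\nu|x|\le2S$ therefore satisfy $t\le T^2$ and $|x|\le\nu T$.

### C.1 Comparison with the Mixture Drift

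**Lemma C.1.** *For $s\le2S$ and $\nu|x|\le2S$, put $\lambda:=e^{CT(\nu|x|+s)}-1$ with $C$ large enough. Then $E\lambda\le\sqrt E$, $Z\ge c/M$, and*

$$|R-\rho|\le CE\lambda\operatorname{sech}^2\xi+CE^2(1+M). \tag{16}$$

*Proof.* The first bound follows from $TS=o(\log(1/E))$. Gaussian integration gives

$$Z_\pm:=\int\ell\,d\mathcal N(\pm\nu,1)=\sqrt{1-t}\;e^{x^2/(2(1-t))}\,e^{\pm\nu x-s/2}.$$

It follows that $|\ell/Z_\pm-1|\le\lambda$ on $I_\pm$. Decompose

$$\int_{I_\pm}\ell\,dp=\int_{I_\pm}\ell\,d\pi_w+Z_\pm\int_{I_\pm}\Big(\frac{\ell}{Z_\pm}-1\Big)d(p-\pi_w)+Z_\pm\,(p-\pi_w)(I_\pm).$$

Reweighting $\mathcal N(\pm\nu,1)$ by $\ell$ gives $\mathcal N(x\pm(1-t)\nu,1-t)$, which has negligible mass outside $I_\pm$. The opposite component has negligible mass in $I_\pm$. The first term is thus $w_\pm Z_\pm$ up to a negligible relative error. The second is $O(E\lambda Z_\pm)$. The third is $O(E^2Z_\pm)$, because $w_\pm-J(p)\le p(I_\pm)\le w_\pm$. Therefore

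$$\int_{I_\pm}\ell\,dp=w_\pm Z_\pm\big(1+O(E\lambda+E^2)\big),\qquad Z\ge\tfrac12(w_+Z_++w_-Z_-)\ge c/M .$$

Now write $R-\rho=Z^{-1}\int(\chi-\rho)\ell\,dp$. On $I_\pm$ we have $\chi=\pm1+O(e^{-\nu^2})$, and

$$\frac{w_\pm Z_\pm}{w_+Z_++w_-Z_-}\,(\pm1-\rho)=\frac{1\pm\rho}{2}(\pm1-\rho)=\pm\tfrac12\operatorname{sech}^2\xi .$$

The leading contributions of $I_+$ and $I_-$ cancel, leaving $O(E\lambda\operatorname{sech}^2\xi+E^2)$.

For the remaining mass, assume $x\ge0$ by symmetry. If $|y|\le1.1\nu$, then

$$|\chi-\rho|\,\ell\le(1-\chi)e^{\theta y}+(1-\rho)e^{\theta y}\le C.$$

Here we used $0\le\theta\le2\nu$, $1-\chi\le C\min(1,e^{-2\nu y})$, $1-\rho\le Ce^{-2\nu x}$ and $\theta y\le2\nu x$. This part contributes at most $CJ(p)/Z\le CE^2M$. Eq. 8 handles $|y|>1.1\nu$. ∎

### C.2 Contraction of the Mass Outside the Modes

Put $\widetilde M:=M\cosh(2ax)$. Let $n_*$ be the first index at which one of the following occurs:

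1. $\nu|W_{t_n}|>S/100$;
2. $\widetilde M_n\ge1/(SE^2)$;
3. $s_n\ge S$.

The *type* of the stop is the first condition in this list that holds. Lemma C.1 applies before $n_*$, and also at $n_*$ unless the type is 1. For $n<n_*$ it gives $|R-\rho|\le C/S$.

Let $\mathcal G:=\partial_s+\rho\,\partial_\xi+\frac12\partial_\xi^2$. Direct differentiation gives $\mathcal G(Mf)=Mf''/2$ for $f=f(\xi)$, so $\mathcal G\widetilde M=2a^2\nu^{-2}\widetilde M$. The derivatives of $\widetilde M$ in $(\xi,s)$ up to order four are $O(\widetilde M)$. Taylor's formula therefore gives, for $n<n_*$,

$$\mathbb E[\widetilde M_{n+1}\mid\mathcal F_n]\le\big(1+C\delta(a^2\nu^{-2}+|R-\rho|+\delta)\big)\widetilde M_n\le(1+C\delta/S)\widetilde M_n .$$

Since $n_*\le S/\delta+1$ and $\mathbb E\widetilde M_0\le C$, we obtain

$$\mathbb E\widetilde M_{n\wedge n_*}\le C\quad\text{for all }n. \tag{17}$$

*Type 1.* By the reflection principle, this has probability at most $2e^{-S/30000}\le E^4$.

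*Type 2.* By Eq. 17, this has probability at most $CSE^2$. At such a stop, Lemma C.1 gives $\Gamma\le CE^2\widetilde M$. Using Eq. 17 again, a stop of this type with $\Gamma>\nu$ has probability at most $CE^2/\nu$. Otherwise Lemma B.3 applies. The contribution of type 2 to $J(\mathcal Ap)$ is thus at most

$$CE^2/\nu+CSE^2\nu^2e^{-K}=o(E^2).$$

*Type 3.* Here $M_n\le E^{-2}$ for all $n\le n_*$, which forces $|\xi_n|\ge S/30$ once $s_n\ge S/10$. A step changes $\xi$ by at most $\delta+S/50$, so from then on $\xi$ keeps one sign. If the sign is positive, then $R\ge0.99$ from then on, and

$$\nu X_{n_*}\ge S/30-|\beta(w)|+0.99(0.9S-\delta)-S/50\ge0.85\,s_{n_*}.$$

The negative case is symmetric. Lemma A.2 now gives, with the corresponding sign,

$$\big\|\mathrm{Law}(Y\mid\mathcal F_{n_*})-\mathcal N\big(X_{n_*}\pm\nu(1-t_{n_*}+\alpha h),\,1-t_{n_*}\big)\big\|\le E^4,\qquad |\rho_{n_*}\mp1|\le E^4. \tag{18}$$

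The mean of this Gaussian is within $O(S/\nu)=o(\nu T)$ of $\pm\nu$, so its mass outside $I_\pm$ is negligible.

Adding the three contributions proves Eq. 6a. We also record that type 3 has probability $1-O(SE^2)=1-o(E)$.

### C.3 Weak Error of the Rollout

We have $\operatorname{sech}^2\xi\le e^{-s/2}M$ and $\lambda\operatorname{sech}^2\xi\le CTe^{-s/4}M$. Eqs. 16 and 17 therefore imply

$$\mathbb E\sum_{n<n_*}\delta\operatorname{sech}^2\xi_n\le C,\qquad \mathbb E\sum_{n<n_*}\delta\,|R_n-\rho_n|\le CTE+CSE^2=o(E). \tag{19}$$

Consider the diffusion with generator $\mathcal G$. As a Doob transform of Brownian motion, its transition law over a time $r$ is $\sum_\pm\frac{1\pm\rho}2\mathcal N(\xi\pm r,r)$. For measurable $|F|\le1$, its expected terminal value is

$$\Phi(\xi,s):=\sum_\pm\frac{1\pm\rho}{2}\,\mathbb E F\big(x\pm\nu(1-t)+\sqrt{1-t}\,G\big),\qquad \Phi(\beta(w),0)=\int F\,d\pi_w .$$

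For $t\le1/2$, the first two $\xi$-derivatives of $\Phi$ are bounded uniformly in $F$.

Let $f(z):=\mathbb E\Phi(z+\sqrt\delta\,G,s+\delta)$. The Markov property gives $\Phi(\xi,s)=\sum_\pm\frac{1\pm\rho}2f(\xi\pm\delta)$, whereas one step of the chain gives $f(\xi+\delta R)$. The two-point displacement has mean $\delta\rho$ and variance $\delta^2\operatorname{sech}^2\xi$. Hence

$$|f(\xi+\delta R)-\Phi(\xi,s)|\le C\delta|R-\rho|+C\delta^2\operatorname{sech}^2\xi .$$

By Eq. 19, these errors sum in expectation to at most $C\delta+o(E)$. The initial driftless interval contributes $O(\delta)$ by the same comparison. At a stop of type 3, Eq. 18 gives $\mathbb E[F(Y)\mid\mathcal F_{n_*}]=\Phi(\xi_{n_*},s_{n_*})+O(E^4+\delta/\nu)$. The other types have probability $o(E)$. Taking the supremum over $F$ proves Eq. 6b.

Since $\pi_w(y<0)-w$ is negligible, the same bound holds for $|w(\mathcal Ap)-w|$. Together with Eq. 6a, this gives $\mathcal E(\mathcal Ap)\le C\delta+o(E)$.

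### C.4 The Coefficient $1/3-\alpha$

Let $f=\tanh$ or $f=\tanh^3$. Each derivative of $f$ is $O(\operatorname{sech}^2\xi)$, and $\operatorname{sech}^2(\xi+z)\le e^{2|z|}\operatorname{sech}^2\xi$. Taylor's formula with a sixth-order remainder gives

$$\mathbb Ef(\xi+\delta\rho+\sqrt\delta\,G)=f+\delta\Big(\rho f'+\frac{f''}2\Big)+\delta^2\Big(\frac{\rho^2f''}2+\frac{\rho f'''}2+\frac{f''''}8\Big)+O(\delta^3\operatorname{sech}^2\xi).$$

The first four derivatives of $\tanh$ are $1-\rho^2$ times $1$, $-2\rho$, $6\rho^2-2$ and $16\rho-24\rho^3$. For $f=\tanh$, the coefficient of $\delta$ therefore vanishes, and that of $\delta^2$ is $\rho(1-\rho^2)^2$. For $f=\tanh^3$, the coefficient of $\delta$ is $3\rho(1-\rho^2)^2$. These two terms cancel in the corrected function

$$\varphi:=\tanh-\tfrac{\delta}{3}\tanh^3 .$$

One step of the actual chain thus changes $\varphi$ in conditional mean by $O(\delta^3\operatorname{sech}^2\xi+\delta|R-\rho|)$. Eq. 19 yields $\mathbb E\varphi(\xi_{n_*})=\mathbb E\varphi(\xi_0)+o(E)$.

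At the start, $\xi_0=\beta(w)+\sqrt{\alpha\delta}\,G$ and $\tanh\beta(w)=m$. At a stop of type 3, Eq. 18 shows that $\rho_{n_*}$ and $\rho_{n_*}^3$ both equal the conditional mean of $\operatorname{sign}Y$, up to $O(E^4)$. Since $\mathbb E\operatorname{sign}Y=m(\mathcal Ap)$, we conclude that

$$\Big(1-\frac\delta3\Big)m(\mathcal Ap)=m-\alpha\delta\,m(1-m^2)-\frac\delta3m^3+o(E).$$

Dividing by $1-\delta/3$ proves Eq. 6c. ∎

## D DYNAMICS OVER ALL ITERATIONS

### D.1 Proof of Theorem 3.3

Write $m_k:=m(p_k)$, $\bar m_k:=m(\bar p_k)$ and $E_k:=\mathcal E(p_k)$. The propositions hold for arbitrary sequences of laws, so the errors below are uniform in $k$.

The first part of Prop. 3.1 gives $J(p_k)=o(1)$, and hence $J(\bar p_k)=o(1)$. The second part then gives

$$E_k=o(1),\qquad m_{k+1}=\bar m_k+o(1). \tag{20}$$

*Removing the buffer.* Each of $m_{k+1},\dots,m_{k+L}$ is, up to $o(1)$, an average that gives weight $1/L$ to $m_k$. The range of $L$ consecutive values therefore contracts by a factor $1-1/L$ every $L$ steps, up to $o(1)$. It is initially zero, so it is always $o(1)$. Define

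$$\hat m_k:=\frac{2}{L(L+1)}\sum_{i<L}(L-i)\,m_{k-i}.$$

Then $\hat m_0=m_0$, the values $\hat m_k,m_k,\bar m_k$ differ by $o(1)$, and

$$\hat m_{k+1}-\hat m_k=\frac2{L+1}(m_{k+1}-\bar m_k)=o(1).$$

By Eq. 20, it suffices to prove that $\sup_k|\hat m_k-m(k\delta)|\to0$.

*Summing the errors.* Fix $\zeta>0$, and suppose that $|\hat m_k|\le1-\zeta$ for $k_1\le k<k_2$. Since $\mathcal E(\bar p_k)\le\sum_{i<L}E_{k-i}$, Prop. 3.2 gives

$$E_{k+1}\le C\delta+o(1)\sum_{i<L}E_{k-i}.$$

Sum this inequality over the stretch, absorb the last term, and use Eq. 20 for the $L$ initial values. This gives $\sum_{k_1-L<k\le k_2}E_k\le o(1)+C\delta(k_2-k_1)$. Summing Eq. 6c then yields

$$\hat m_{k_2}-\hat m_{k_1}=\delta\sum_{k_1\le k<k_2}\kappa\,\hat m_k(1-\hat m_k^2)+o(1)\big(1+\delta(k_2-k_1)\big). \tag{21}$$

*Bounded times.* Suppose that $|m_0|<1$ and fix $r_0$. Choose $\zeta$ so that $|m(r)|\le1-2\zeta$ on $[0,r_0]$. Apply Eq. 21 and Grönwall's inequality up to the first exit from $[-1+\zeta,1-\zeta]$. For large $\nu$ no exit occurs by time $r_0$, and $\sup_{k\delta\le r_0}|\hat m_k-m(k\delta)|\to0$.

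*Unbounded times.* Take a nondegenerate compact interval in $(-1,1)$ on which $\kappa m(1-m^2)$ does not vanish. While $\hat m_k$ stays in this interval, Eq. 21 bounds its displacement against the drift by $o(1)$, however long it stays. Its individual steps are also $o(1)$. For large $\nu$, it therefore never crosses the interval against the drift.

Let $\zeta>0$ now be arbitrarily small. If $\kappa>0$ and $m_0>0$, choose $r_0$ with $m(r_0)>1-\zeta/2$, taking $r_0=0$ when $m_0=1$. After time $r_0$, the sequence cannot descend across $[1-2\zeta,1-\zeta]$. Both $\hat m_k$ and $m(k\delta)$ then remain in $[1-2\zeta,1]$. The case $m_0<0$ is symmetric.

If $\kappa<0$, choose $r_0$ with $|m(r_0)|<\zeta/2$. After that time, the sequence cannot cross $[\zeta,2\zeta]$ or $[-2\zeta,-\zeta]$ outward. Letting $\zeta\to0$ completes the proof in both cases. ∎

### D.2 Proof of Corollary 3.4

We claim that there are $c,\nu_0>0$ such that the supremum in Thm. 3.3 is at most $\zeta/2$ whenever $\nu\ge\nu_0$ and $\nu^3\le N\le e^{c\nu^2}$. Otherwise, for each integer $j\ge1$, the bound would fail for some $\nu_j\ge j$ and $\nu_j^3\le N_j\le e^{\nu_j^2/j}$. This sequence satisfies Eq. 4, contradicting the theorem.

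In case (a), $m(r)\equiv1$. In cases (b) and (c), $m(r)$ is within $\zeta$ of its limit, $\pm1$ or $0$, for all $r\ge C$. The conclusions follow from $\|\pi_w-\pi_{w'}\|\le|w-w'|$ and $\delta=\nu^2/N$. ∎
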